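# Delayed Onset of the Ramp in a Quantum Spin Glass

Claude

*Autonomous unpublished manuscript*

## Abstract

A glass that splits into many chaotic sectors is expected to have a linear ramp in its connected spectral form factor, with a coefficient that counts the sectors. Winer, Barney, Baldwin, Galitski and Swingle derived such a formula for the quantum $p$-spherical model. We prove lower bounds that limit how early it can hold. We take $p\ge3$, a mass that is large but independent of the number of spins $N$, and a Gaussian filter at an energy density below the threshold of the landscape. The predicted ramp is normalized by the mean number of wells and their median ground-state energy.

For each $k\ge1$ and every sufficiently large mass, the time-averaged connected form factor exceeds this ramp by a factor of at least $N^{2k-1}$ at times of order $N^\gamma$, for all $0<\gamma<1/(3k+4)$. The predicted ramp therefore cannot begin before time $N^{1/7-o(1)}$. At suitable, arbitrarily late fixed times, and for most masses that are large enough in terms of the time, the excess is exponential in $N$. Both effects come from the bottoms of the wells, which in a glass lie in the bulk of the spectrum.

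## 1 Introduction

The time at which random-matrix behavior appears in the spectral form factor (SFF) is a basic scale of a chaotic quantum system. Spectral edges obscure this scale, and two remedies are standard. One subtracts the disconnected part of the SFF, and one uses a filter that stays away from the edges.

Both remedies can fail in a glass. Each metastable state has its own ground state and its own excitation thresholds, so edges occur throughout a range of energy densities. Their positions are random, so they contribute to the connected SFF. We prove that in the quantum $p$-spherical model, at large mass and low energy, this contribution overwhelms the ramp predicted in Ref. [1] for a time that grows as a power of $N$.

The rest of this section gives background and states the results. Section 2 reduces the problem to a single well. Section 3 treats polynomial times and Sec. 4 treats fixed times. Section 5 discusses what remains open, and the appendices supply three technical proofs.

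### 1.1 Review of the spectral form factor

The connected SFF is the variance of $\operatorname{Tr}f(H)e^{-iHT}$ over an ensemble of Hamiltonians, where $f$ is a filter. For a Gaussian random matrix of dimension $D$ it grows linearly in $T$ before saturating. The square-root edges produce a term of order $D^2/T^3$, called the slope, which belongs to the disconnected part [2]. A Gaussian filter in the bulk suppresses the slope [3].

Now let $H$ be a direct sum of blocks with independent random offsets much larger than $1/T$. The trace over each block has a random phase, so its mean nearly vanishes. The connected SFF of $H$ is then the sum of the *full* SFFs of the blocks, slopes included. Applying this observation to an interacting model requires showing that the wells dephase, and that their edges stay sharp when the anharmonic energy is extensive.

### 1.2 Review of the enhanced ramp

On the unit sphere $S^n\subset\mathbb R^N$, with $n=N-1$, the quantum $p$-spherical model of mass $\mu$ is

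$$
H=-\frac{\hbar^2}{2N}\Delta+Nv(x),\qquad \hbar=\mu^{-1/2},\qquad \mathbb E\,v(x)v(x')=\frac{(x\cdot x')^p}{N}. \tag{1}
$$

Here $v$ is a centered Gaussian homogeneous polynomial of degree $p\ge3$, and $\Delta$ is the Laplace–Beltrami operator. In the notation of Ref. [1], $J^2=p$. We measure time by $t=\hbar T$, so that oscillation periods in a well are of order one, and set

$$
K(t)=\operatorname{Var}\operatorname{Tr}f(H)e^{-iHt/\hbar},\qquad f(E)=\exp\Big[-\frac{(E-N\epsilon)^2}{2\hbar N}\Big]. \tag{2}
$$

Call $u=v(x)$ the depth of a local minimum $x$, and let $\mathcal N(u)\,du$ be the mean number of minima with depth in $du$. Below the threshold $u_{\rm th}=-2\sqrt{(p-1)/p}$, this number grows at the rate given by the complexity [4],

$$
\Sigma(u)=\frac{1-\log p}{2}-\frac{u^2}{2}+\int\log a\;\rho_u(da). \tag{3}
$$

The measure $\rho_u$ is the semicircle law with center $-pu$ and radius $2\sqrt{p(p-1)}$. The function $\Sigma$ is increasing and strictly concave, with $\Sigma'(u_{\rm th})=(p-2)/\sqrt{p(p-1)}$.

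The main formula of Ref. [1, Sec. 4.4] assigns a random-matrix ramp to each metastable state, starting at the lowest energy of that state. To compare powers of $N$, we need a finite-$N$ meaning for this energy. Fix a small radius $r$. For a minimum $x$, take the lowest Dirichlet eigenvalue of $H$ on the cap $\mathcal B(x,r)$. Let $E_-(u)$ be the larger of $Nu$ and the median of this eigenvalue among minima of depth $u$, under the law given in Sec. 2.1. The prediction is then

$$
K_{\rm ramp}(t)=\frac{1+\delta_{p\text{ even}}}{\pi\hbar}\,t\,\mathcal R,\qquad
\mathcal R=\int du\,\mathcal N(u)\int_{E_-(u)}^\infty f(E)^2\,dE. \tag{4}
$$

We have dropped the upper energy limit of Ref. [1] and integrated over energy rather than energy density. Both changes enlarge the prediction.

Reference [1] obtains its formula from a large-$N$ saddle point, neglecting terms of order $1/T$ in the action. It proposes the formula for times up to polynomial in $N$, without determining an onset time. In the random-matrix model of a glass studied afterwards [5], each block thermalizes in a time of order one.

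### 1.3 Summary of results

**Theorem 1.** *Fix $p\ge3$, $\epsilon<u_{\rm th}$ and an integer $k\ge1$. For every sufficiently small $r$ there is a $\mu_0$ with the following property. Given $\mu\ge\mu_0$, $0<\gamma<1/(3k+4)$ and $\eta>0$, there is a constant $\Lambda$ such that, for all large $N$ and all $t\in[N^\gamma,2N^\gamma]$,*

$$
\frac1t\int_t^{\Lambda t}K(s)\,ds\ \ge\ N^{-\eta}\Big(\frac{N^2}{t^3}\Big)^k\mathcal R. \tag{5}
$$

Since $\gamma(3k+1)<1$, this exceeds the corresponding average of Eq. (4) by at least $N^{2k-1}$. The case $k=1$ excludes the predicted ramp on every time scale $N^\gamma$ with $0<\gamma<1/7$.

At fixed times the exponential rate changes as well. Define

$$
\Phi(\tau)=-\int\log\big|2\sin(\tau\sqrt a/2)\big|\,\rho_\epsilon(da). \tag{6}
$$

**Theorem 2.** *Fix $p\ge3$, $\epsilon<u_{\rm th}$, $\tau\ge2$ and $\eta>0$. For every sufficiently large $\mu_1$ and all large $N$,*

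$$
\int_{\tau-1}^{\tau+1}K(t)\,dt\ge e^{N(\Sigma(\epsilon)+2\Phi(\tau)-\eta)},\qquad\text{whereas}\qquad \mathcal R\le e^{N(\Sigma(\epsilon)+\eta)}, \tag{7}
$$

*for all $\mu\in[\mu_1,2\mu_1]$ outside an $N$-dependent set of measure at most $\eta\mu_1$. Moreover, $\limsup_{\tau\to\infty}\tau^{3/2}\Phi(\tau)>0$.*

Thus the finite-time correction to the exponent $\Sigma$ cannot be $o(t^{-3/2})$ uniformly in the mass. The polynomial delay also occurs for the thermal filter.

**Corollary 3.** *Take $f(E)=e^{-\beta E}$ in the definitions of $K$ and $\mathcal R$, with fixed $\beta>\frac{p-2}{2\sqrt{p(p-1)}}$. Then Theorem 1 holds at $t=N^\gamma$, with $N^{-\eta}$ replaced by $N^{-1/2-\eta}$.*

We know of no earlier lower bound on the onset time in this model. The closest calculations concern free fermions, whose SFF is far from a linear ramp [6,7]. The exponent $\Phi$ comes from the analogous oscillator determinant, which is the usual contribution of an equilibrium to a semiclassical trace formula [8]. Those results do not cover $N\to\infty$ at fixed nonzero anharmonicity. A ramp has recently been proved within a symmetry sector of a static clock Hamiltonian [9], where the band edges enter the disconnected part and can be subtracted.

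Our proofs adapt several known tools: spectral averaging from the theory of random operators [10], Agmon estimates [11], log-concavity of ground states [12], and spectral comparison [13]. Analyticity in time has also been used before to bound form factors from below [14]. The main new step is Proposition 8, which finds a sharp excitation threshold in an interacting well without computing its location.

## 2 The wells of the quantum $p$-spherical model

Given $p,\epsilon,k$, we choose a small tolerance $\kappa$, then a small $r$, then a small $\hbar$, and finally let $N\to\infty$. Positive constants $c,C$ never depend on $N$, and are locally uniform in $\epsilon$. In this section they do not depend on $\hbar$.

A quantity is *negligible* if it is $O(e^{-cN/\hbar})$ with $c$ independent of $\hbar$. It stays negligible after multiplication by $(C/\hbar)^{CN}$.

We write $\|v\|$ for the supremum on the sphere. It satisfies $\mathbb P(\|v\|>C+s)\le e^{-Ns^2/2}$. By polarization, derivatives of any fixed order have operator norm at most $C\|v\|$.

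### 2.1 Typical minima

The Kac–Rice formula [4, Sec. 3] expresses the expectation of a sum over minima through the landscape seen from one minimum. Placing that minimum at the north pole,

$$
v=u\,x_N^p+\tfrac12x_N^{p-2}\,x_\perp\!\cdot Gx_\perp+U(x). \tag{8}
$$

Here $G$ is an $n\times n$ GOE matrix with off-diagonal variance $p(p-1)/N$. The anharmonic part $U$ is an independent Gaussian polynomial with covariance

$$
\frac1N\sum_{j=3}^p\binom pj(x_Nx_N')^{p-j}(x_\perp\cdot x_\perp')^j .
$$

The Hessian is $A=G-pu$. The variables $(u,G,U)$ are integrated with the weight

$$
C_N\,e^{-Nu^2/2}\det A\;\mathbf 1_{A>0}\,du,\qquad C_N=(e/p)^{N/2}e^{o(N)}. \tag{9}
$$

Normalizing at fixed $u$ gives the law $\mathbb P_u$ of a minimum of depth $u$. Equation (9) also gives $\mathcal N(u)\le e^{N(C-u^2/4)}$ for all $u$.

Let $[a_-,a_+]$ be the support of $\rho_\epsilon$, so that $a_->0$. Fix a large constant $B$. We call a minimum *regular* if:

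- $|u-\epsilon|\le\hbar^{1/3}$;
- $\|U\|\le B$;
- every eigenvalue of $G$ is within $N^{-1/2}$ of its semicircle quantile.

The last condition has GOE probability $1-o(1)$ by eigenvalue rigidity [15]. The weight does not change this. Indeed, $\det A\,\mathbf 1_{A>0}\le e^Y$ with $Y=\sum_i\log\max(a_i,a_-/2)$, and equality holds on the rigid event. As a function of standard Gaussians, $Y$ is $C$-Lipschitz, so $\mathbb Ee^{2Y}\le C(\mathbb Ee^Y)^2$.

By Cauchy–Schwarz, a minimum with $|u-\epsilon|\le\hbar^{1/3}$ is therefore regular with $\mathbb P_u$-probability $1-o(1)$. Both $\mathcal N(u)$ and the weight (9) on the rigid event equal $e^{N(\Sigma(u)+o(1))}$, locally uniformly below the threshold.

### 2.2 Effective Hamiltonian of a well

In stereographic coordinates $\xi$ at the minimum, the metric is $w\,d\xi^2$ with $w=(1+|\xi|^2/4)^{-2}$. For $\phi=w^{(n-2)/4}\psi$, conformal covariance gives

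$$
\int_{S^n}\Big(|\nabla\psi|^2+\frac{n(n-2)}4\psi^2\Big)=\int|\nabla\phi|^2d\xi,\qquad \int_{S^n}\psi^2=\int w\phi^2d\xi .
$$

Put $y=\xi\sqrt{N/\hbar}$. Let $\chi$ be a smooth radial cutoff equal to one for $|\xi|\le2r$ and zero for $|\xi|\ge3r$. Define

$$
\tilde w=1+\chi(w-1),\qquad \mathcal W=\chi\frac N\hbar w(v-u)+\frac{1-\chi}2\,y\cdot Ay .
$$

Let $h$ be the operator on $L^2(\mathbb R^n,\tilde w\,dy)$ with form $\int(\frac12|\nabla\phi|^2+\mathcal W\phi^2)\,dy$. Then

$$
H_x=Nu-\frac{\hbar^2n(n-2)}{8N}+\hbar h \tag{10}
$$

agrees with $H$ on $\mathcal B(x,r)$, up to the change of variables. Write $Z_x(t)=\operatorname{Tr}f(H_x)e^{-iH_xt/\hbar}$, and let $E_x$ be the lowest eigenvalue of $H_x$.

Let $e_0$ and $\phi_0>0$ be the ground-state energy and normalized ground state of $h$. Excitations are described by $L=\phi_0^{-1}(h-e_0)\phi_0$ on $L^2(\pi)$, where $\pi=\tilde w\phi_0^2\,dy$. Its form is $\frac12\int|\nabla\psi|^2\phi_0^2\,dy$.

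Let $\mathsf n(\lambda)$ count the eigenvalues of $L$ up to $\lambda$. Choose coordinates in which $A=\operatorname{diag}(a_i)$, and set $\omega=\min_i\sqrt{a_i}$. For a set $S$ of $k$ distinct indices, write $y_S=\prod_{i\in S}y_i$. Appendix B proves the following.

**Lemma 4.** *Suppose $|u-\epsilon|\le\hbar^{1/3}$, $\|U\|\le B$ and $a_-/2\le A\le2a_+$.*

*(a) We have $e_0=(1+O(\kappa))\frac12\operatorname{Tr}\sqrt A$ and $\int|y|^2d\pi\le CN$. The function $\phi_0$ is log-concave, and $\pi$ satisfies logarithmic Sobolev and Poincaré inequalities with constant $C$.*

*(b) $\mathsf n(\lambda)\le\binom{n+j}{j}$, where $j=\lfloor\lambda/((1-\kappa)\omega)\rfloor$.*

*(c) $\|Lq\|\le C\|q\|$ for polynomials $q$ of degree at most $k$.*

*(d) There is a $c_0>0$ such that $\sum_S|\langle y_S,\psi\rangle|^2\ge4c_0\|\psi\|^2$ on a subspace of codimension at most $CN^{k-1}$ in the spectral subspace $L\le(k+\frac12)\omega$.*

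*(e) If the minimum is regular, then $\mathsf n((k+\frac14)\omega)\ge cN^k$.*

### 2.3 Contribution of the wells to the connected SFF

We will use the inequality

$$
|\operatorname{Tr}e^{-X}|\le\operatorname{Tr}e^{-\operatorname{Re}X} \tag{11}
$$

for sectorial elliptic operators on bounded domains. To obtain it, write the eigenvalues of $X$ as diagonal matrix elements in an orthonormal Schur system, and apply Lidskii's theorem and Jensen's inequality.

**Proposition 5.** *For $1\le t\le N$,*

$$
K(t)\ge\tfrac12\,\mathbb E\sum_{x\ \rm regular}|Z_x(t)|^2-O(e^{-cN/\hbar}). \tag{12}
$$

*Proof.* The function $f(E)e^E$ is a Gaussian of variance $\hbar N$, center $N(\epsilon+\hbar)$ and height at most one. Spherical harmonics of degree $j$ have eigenvalue at least $jn$ and multiplicity at most $\binom{n+j}{j}$. Hence

$$
\operatorname{Tr}e^{-H}\le(C/\hbar^2)^Ne^{N\|v\|}. \tag{13}
$$

The same bound holds for Dirichlet restrictions, and Lemma 4(b) gives $\operatorname{Tr}e^{-H_x}\le(C/\hbar)^N$. For any fixed $\vartheta>0$, levels above $N(\epsilon+\vartheta)$ therefore contribute negligibly to all filtered traces.

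*Fixing the caps.* Write $v=v_0+v_1$, where the summands are independent and have covariances $1-\hbar$ and $\hbar$ times that of $v$. The variance is at least the mean conditional variance given $v_0$. We keep only the event $\|v_0\|\le B'$, where $B'-1$ bounds $\|v\|$ whenever $v$ has a regular minimum.

Set $\vartheta=a_-r^2/320$. Call a critical point $x_\alpha$ of $v_0$ a *center* if $|v_0(x_\alpha)-\epsilon|\le\vartheta$ and its Hessian is at least $a_-/2$. For small $r$, the Hessian is at least $a_-/4$ on $\mathcal B(x_\alpha,4r)$. Centers are thus at least $4r$ apart and number at most $C^N$. Also $v_0\ge\epsilon+9\vartheta$ at distances between $r/2$ and $4r$ from a center.

Let $\mathcal O_\alpha=\mathcal B(x_\alpha,r/2)$, merging antipodal caps into one region when $p$ is even. Let $\mathcal O_\infty$ be the complement of the closed caps of radius $r$ around all centers. Denote the Dirichlet Hamiltonians and their filtered traces by $H_\alpha$ and $Z_\alpha$.

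Fix a constant $\vartheta'\ll\vartheta$. When $\|v_1\|\le\vartheta'$, these regions contain $\{v<\epsilon+8\vartheta\}$. By Appendix A, the full trace then differs negligibly from $Z_\infty+\sum_\alpha Z_\alpha$. The event $\|v_1\|>\vartheta'$ has negligible probability, and by Eq. (13) it contributes negligibly in mean square.

*Cross terms.* Let $\beta\ne\alpha$ be another region, possibly $\infty$, and put $T=t/\hbar$. Fourier transforming $f(E)e^E$ expresses $Z_\alpha\overline{Z_\beta}$ as an integral of

$$
\operatorname{Tr}e^{-(1+iT_1)H_\alpha}\ \operatorname{Tr}e^{-(1-iT_2)H_\beta}. \tag{14}
$$

The kernel is bounded by a Gaussian density with mean $T$ and variance $1/(\hbar N)$ in each variable. Since $T\ge1/\hbar$, we may restrict to $|T_i-T|\le cT$ at negligible cost.

Write $v_1=\zeta W+v_1'$, where $W=(x\cdot x_\alpha)^p$. The coefficient $\zeta=v_1(x_\alpha)$ has variance $\hbar/N$ and is independent of $v_1'$. We have $W\ge\cos^p(r/2)$ on $\mathcal O_\alpha$ and $W\le\cos^pr$ on $\mathcal O_\beta$. For small $c$,

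$$
T_1\cos^p(r/2)-T_2\cos^pr\ge c_1T .
$$

The expression (14) is entire in $\zeta$. Shift the contour to $\zeta-ic_1$. The Gaussian density grows by $e^{c_1^2N/2\hbar}$, while Eq. (11) bounds (14) by $e^{-c_1^2NT}(\operatorname{Tr}e^{-H})^2$. So the conditional mean of $Z_\alpha\overline{Z_\beta}$ is negligible. The same shift shows that the conditional mean of $Z_\alpha$ is negligible. Dropping the variance of $Z_\infty$, we find that the conditional variance is at least $\sum_\alpha\mathbb E[|Z_\alpha|^2\mid v_0]$, up to a negligible error.

*Matching with regular minima.* Suppose $v$ has a regular minimum. Given $v$, the field $v_1$ is $\hbar v$ plus $\sqrt{\hbar(1-\hbar)}$ times an independent copy of $v$. So $\|v_1\|\le\vartheta'$ with conditional probability at least $1/2$.

On this event $\|v_0\|\le B'$. Strong convexity places a center within $O(\vartheta')$ of each regular minimum $x$, and distinct minima give distinct centers. Appendix A compares the Dirichlet operator on $\mathcal B(x,r)$ both with its restriction to $\mathcal B(x_\alpha,r/2)$ and with $H_x$. The three filtered traces differ negligibly. For even $p$, antipodal caps have equal traces, so merging them only increases the sum of squares. This proves Eq. (12). ∎

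## 3 The spectral form factor at polynomial times

In a harmonic well, about $(N\delta^{3/2})^k$ states with $k$ quanta lie within $\delta$ of the energy $k\omega$. The anharmonicity is extensive and does not vanish with $N$, so it could in principle smear this threshold over a fixed width. We exclude this using the symmetry of its distribution.

### 3.1 Averaging over the anharmonic couplings

Fix $u$ and a diagonal $A$ as in Lemma 4. Until Sec. 3.4, $\mathbb E$ averages over $U$ conditioned on $\|U\|\le B$. This law is $O(n)$-invariant. In standard Gaussian coordinates it is a restriction to a convex set, so it satisfies the Gaussian Poincaré and concentration inequalities [16].

These coordinates multiply potentials $b_\alpha(y)$ in $h$. Their covariance kernel is

$$
\Gamma(y,y')=\sum_\alpha b_\alpha(y)b_\alpha(y')=\frac N{\hbar^2}\sum_{j=3}^ps_j(\xi)s_j(\xi')(\xi\cdot\xi')^j, \tag{15}
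$$

where the $s_j$ are fixed smooth radial functions supported in $|\xi|\le3r$. Adding a potential $b$ changes $\phi_0$ to first order by $-(L^{-1}b)\phi_0$. Here $L^{-1}$ is defined to vanish on constants.

Norms of functions of $(y,y')$ refer to $\pi\otimes\pi$. Let $m=\int y\,d\pi$. Lemma 4(a) gives $|m|^2\le CN$ and, for every fixed $q$,

$$
\big\||y|\big\|_q\le C\sqrt N,\qquad \|y\cdot y'\|_q\le C(|m|^2+\sqrt N). \tag{16}
$$

For the second bound, write $y\cdot y'=|m|^2+m\cdot(y'-m)+(y-m)\cdot y'$ and use concentration of linear functions.

**Lemma 6.** *Every moment $\mathbb E|m|^q$ is bounded uniformly in $N$.*

*Proof.* We have $\partial_\alpha m=-2\langle L^{-1}y,b_\alpha\rangle$. Cauchy–Schwarz and the Poincaré inequality in each variable give

$$
\sum_\alpha|\partial_\alpha m|^2\le C\|\operatorname{Cov}_\pi y\|_{\rm HS}\,\big\|\,\|\nabla_y\nabla_{y'}\Gamma\|_{\rm HS}\big\|_2 .
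$$

The covariance has Hilbert–Schmidt norm at most $C\sqrt N$. From Eq. (15),

$$
\|\nabla_y\nabla_{y'}\Gamma\|_{\rm HS}\le\frac{C\hbar}{N^2}\Big(\sqrt N\,(y\cdot y')^2+|y\cdot y'|\,|y|\,|y'|\Big).
$$

By Eq. (16) and $|m|^2\le CN$, it follows that $\sum_\alpha|\partial_\alpha m|^2\le C\hbar(1+|m|^2)$, with $C$ independent of $\hbar$.

Reflection symmetry gives $\mathbb Em=0$. The Gaussian Poincaré inequality then gives $\mathbb E|m|^2\le C\hbar(1+\mathbb E|m|^2)$, so $\mathbb E|m|^2\le1$ for small $\hbar$. The gradient bound also makes $\log(1+|m|^2)$ a $C$-Lipschitz function of the couplings. Gaussian concentration now bounds all moments. ∎

For the rest of Sec. 3, constants may depend on $\hbar$. Let $0<\delta<1$ and $-\delta\le\lambda\le(k+\frac14)\omega$. Choose a smooth function $0\le\varphi\le1$, depending continuously on $\lambda$, that equals one on $[-1,\lambda]$ and vanishes outside $[-2,\lambda+\delta]$. We can arrange that $\varphi(e)=\int\hat\varphi(s)e^{ise}ds$ with $\int|s\hat\varphi(s)|\,ds\le C/\delta$. Define

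$$
M_{SS'}=\langle y_S,\varphi(L)y_{S'}\rangle,\qquad \overline M=\mathbb EM. \tag{17}
$$

The matrix $\overline M$ is diagonal, because the law of the well is invariant under changing the sign of any one coordinate.

**Lemma 7.** *We have*

$$
\mathbb E\|M-\overline M\|_{\rm HS}^2\le C\delta^{-2}N^{k-1/2},\qquad |\partial_{a_i}\overline M_{SS}|\le C/\delta. \tag{18}
$$

*Proof.* Write $\lesssim$ for an inequality up to a factor $C(1+|m|)^C$. By Lemma 6, such factors have bounded mean.

We first record a consequence of the logarithmic Sobolev inequality. For a Lipschitz function $Q$, put $C_Q=C(\|Q\|_1+\operatorname{Lip}Q)^2$. The entropy inequality and Gaussian concentration give $\|Q\psi\|^2\le C_Q\langle\psi,(L+1)\psi\rangle$. Apply this to $Q\psi$ and use

$$
\langle Q\psi,LQ\psi\rangle\le\|Q^2\psi\|\,\|L\psi\|+C_Q\|\psi\|^2 .
$$

After truncating $Q$ if necessary, we obtain

$$
\|Q^2\psi\|\le C\,C_Q\|(L+1)\psi\|. \tag{19}
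$$

This also holds on $\pi\otimes\pi$, with $\mathbf L=L\otimes1+1\otimes L$ in place of $L$.

Now perturb $h$ by $b$, and put $\bar b=b-\int b\,d\pi$. Duhamel's formula gives

$$
\begin{aligned}
\dot M_{SS'}={}&i\int ds\,\hat\varphi(s)\int_0^sds'\,\langle e^{-is'L}y_S,\ \bar b\,e^{i(s-s')L}y_{S'}\rangle\\
&-\langle y_SL^{-1}b,\ \varphi(L)y_{S'}\rangle-\langle\varphi(L)y_S,\ y_{S'}L^{-1}b\rangle .
\end{aligned} \tag{20}
$$

We must sum its square over $S$, $S'$ and $b=b_\alpha$. Let $\Theta=\sum_Sy_Sy_S'$. Enlarging a sum of squared moments to all index tuples gives

$$
\|\Theta\|_2^2=\sum_{S,S'}\langle y_S,y_{S'}\rangle^2\le\iint(y\cdot y')^{2k}\lesssim N^k .
$$

Lemma 4(c) gives $\|\mathbf L\Theta\|_2\le C\|\Theta\|_2$. For polynomials of bounded degree under a log-concave measure, the $L^4$ and $L^2$ norms are equivalent with dimension-free constants [17]. Since $\pi$ is comparable to $\phi_0^2\,dy$, we also have $\|\Theta\|_4\le C\|\Theta\|_2$.

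Let $Q=P(y)\cdot P(y')/\sqrt N$, where $P$ is the nearest-point projection onto the ball $|\xi|\le3r$. Then $Q$ is $C$-Lipschitz and $\|Q\|_q\lesssim1$. Equation (15) gives

$$
|\Gamma|\le CN^{-1/2}|Q|^3 .
$$

Consider the first line of Eq. (20) at fixed $s,s'$, with $b_\alpha$ in place of $\bar b_\alpha$. Its sum of squares has the form $\iint\overline{\Theta_{s_1}}\Theta_{s_2}\Gamma$, where $\Theta_s=(e^{isL}\otimes e^{-isL})\Theta$. These unitaries commute with $\mathbf L$, so Eq. (19) gives

$$
\big\||Q|^{3/2}\Theta_s\big\|_2\le\|\Theta_s\|_2+\|Q^2\Theta_s\|_2\lesssim N^{k/2}.
$$

The sum is therefore $\lesssim N^{k-1/2}$, uniformly in time. The subtracted means contribute $\|\Theta\|_2^2\iint\Gamma$, which obeys the same bound.

The operator $L^{-1}$ is bounded on $L^4(\pi)$, by the spectral gap and interpolation for $e^{-sL}$. For each term in the second line of Eq. (20), the sum of squares is thus at most

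$$
\|\Theta\|_4\,\|(L^{-1}\otimes L^{-1})\Gamma\|_4\,\|\Theta\|_2\lesssim N^{k-1/2}.
$$

The time integrals cost $C/\delta$ in norm. The Gaussian Poincaré inequality now proves the first claim.

For the second claim, the perturbation satisfies $|b|\le Cy_i^2$. We have $\|y_S\|_4\lesssim1$, $\|Ly_S\|_2\lesssim1$ and $\|b\|_4\lesssim1$. Use Eq. (19) with $Q=y_i$ in the first line of Eq. (20), and Hölder's inequality in the second. This gives $|\partial_{a_i}M_{SS}|\lesssim1/\delta$. ∎

### 3.2 A sharp threshold

Nearby Hessian eigenvalues are nearly interchangeable. Once one monomial $y_S$ has appreciable spectral weight below an energy, many others must have it too.

**Proposition 8.** *Fix regular $u$ and $G$. Let $\delta=1/t$, with $t$ as in Theorem 1. There is a $\lambda_*\le(k+\frac14)\omega$ such that, with probability $1-o(1)$ over $U$,*

$$
\mathsf n(\lambda_*)\le CN^{k-1/2}t^2\log N,\qquad \mathsf n(\lambda_*+\delta)\ge cN^kt^{-3k/2}. \tag{21}
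$$

*The estimates are uniform in $u$ and $G$.*

The condition $\gamma<1/(3k+4)$ makes the first bound smaller than the second by a power of $N$.

*Proof.* Since $\varphi(L)\ge\mathbf 1_{L\le\lambda}$, Lemma 4(d) shows that $M$ has at least $\mathsf n(\lambda)-CN^{k-1}$ eigenvalues of size at least $4c_0$. Consequently,

$$
\overline M\le2c_0\quad\Longrightarrow\quad \mathsf n(\lambda)\le CN^{k-1}+C\|M-\overline M\|_{\rm HS}^2 . \tag{22}
$$

At $\lambda=(k+\frac14)\omega$, the conclusion contradicts Lemma 4(e) and Eq. (18). So $\max_S\overline M_{SS}>2c_0$ there. At $\lambda=-\delta$ we have $M=0$. By continuity, there is a $\lambda_*$ at which $\max_S\overline M_{SS}=2c_0$.

At this value, Markov's inequality gives $\|M-\overline M\|_{\rm HS}^2\le N^{k-1/2}t^2\log N$ with probability $1-o(1)$. Equation (22) then proves the first bound.

Let $S$ attain the maximum. By rigidity, each $i\in S$ has at least $cN\delta^{3/2}$ indices $j$ with $|a_i-a_j|\le c'\delta$, for any fixed small $c'$. Replace the elements of $S$ by distinct such indices outside $S$. This produces at least $cN^k\delta^{3k/2}$ sets $S'$.

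By permutation invariance of the law of $U$, the entry $\overline M_{S'S'}$ equals $\overline M_{SS}$ evaluated after exchanging the corresponding $k$ pairs of eigenvalues of $A$. The second estimate in Eq. (18) therefore gives $\overline M_{S'S'}\ge c_0$ if $c'$ is small.

Thus $\overline M\ge c_0$ on a subspace of dimension at least $cN^k\delta^{3k/2}$. Its intersection with $\ker M$ has dimension at most $c_0^{-2}\|M-\overline M\|_{\rm HS}^2$. Since $\operatorname{rank}M\le\mathsf n(\lambda_*+\delta)$, the second bound follows. ∎

### 3.3 Contribution of a single well

Consider a regular well that satisfies Eq. (21) and $E_x\ge N\epsilon$. Let $\lambda_j$ be the eigenvalues of $L$, and put $f_j=f(E_x+\hbar\lambda_j)/f(E_x)$. Then $f_j\le1$, and $f_j\ge c$ for bounded $\lambda_j$.

We first remove the higher levels, which far outnumber those near the threshold. Take a fixed smooth cutoff $0\le\Psi\le1$ that equals one on $[0,(k+\frac13)\omega]$ and is supported in $[-1,(k+\frac12)\omega]$. Fix $\varsigma$ with $1/(1+\gamma)<\varsigma<1$. Using a Gevrey cutoff, choose a mollifier $J$ whose Fourier transform equals one near zero and is supported in $[-1,1]$, and for which $|J(\lambda)|\le Ce^{-|\lambda|^\varsigma}$. Let $\Psi_t$ be the convolution of $\Psi$ with $tJ(t\,\cdot)$.

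The difference $\Psi_t-\Psi$ is uniformly smaller than every power of $1/N$. For $\lambda\ge(k+1)\omega$ we have

$$
|\Psi_t(\lambda)|\le Ce^{-c(t\lambda)^\varsigma},\qquad \log\mathsf n(\lambda)\le C\lambda^\varsigma N^{1-\varsigma}\log N,
$$

the latter by Lemma 4(b). Since $\gamma\varsigma>1-\varsigma$, it follows that $\sum_j|\Psi_t-\Psi|(\lambda_j)=O(1)$.

The Fourier transform of $\Psi_t$ is supported in $[-t,t]$ and has bounded $L^1$ norm. Young's inequality therefore gives

$$
\int_{2t}^{(\Lambda-1)t}\Big|\sum_j\Psi(\lambda_j)f_je^{-is\lambda_j}\Big|^2ds\le\frac{C}{f(E_x)^2}\int_t^{\Lambda t}|Z_x(s)|^2ds+C\Lambda t. \tag{23}
$$

Next consider

$$
F(z)=\sum_{\lambda_j>\lambda_*}\Psi(\lambda_j)f_je^{-z(\lambda_j-\lambda_*)}.
$$

By Lemma 4(b), $|F|\le N^k$ on the right half-plane. By Eq. (21), $F(\sqrt\Lambda\,t)\ge c_\Lambda N^kt^{-3k/2}$.

Let $\sigma$ be the harmonic measure of $\{is:2t\le|s|\le(\Lambda-1)t\}$ seen from the point $\sqrt\Lambda\,t$. It depends only on $\Lambda$ and tends to one as $\Lambda\to\infty$. The function $|F(is)|$ is even in $s$. Subharmonicity and Jensen's inequality give

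$$
\log F(\sqrt\Lambda\,t)\le(1-\sigma)\log N^k+\frac\sigma2\log\Big(\frac Ct\int_{2t}^{(\Lambda-1)t}|F(is)|^2ds\Big).
$$

The mean square of $F$ on this interval is thus at least $c_\Lambda N^{2k}t^{-3k/\sigma}$.

Restoring the levels up to $\lambda_*$ changes the modulus by at most $\mathsf n(\lambda_*)$. This is of lower order once $\gamma(4+3k/\sigma)<1$. For large $\Lambda$, Eq. (23) now yields

$$
\frac1t\int_t^{\Lambda t}|Z_x(s)|^2ds\ge N^{-\eta/2}\Big(\frac{N^2}{t^3}\Big)^kf(E_x)^2. \tag{24}
$$

### 3.4 Evaluation of the SFF

*Proof of Theorem 1.* Put $\zeta_0=\frac12\int\sqrt a\,\rho_\epsilon(da)$ and $\Sigma'=\Sigma'(\epsilon)>0$. Parametrize the depth as $u=\epsilon+\hbar(\theta-\zeta_0)$. By Lemma 4(a), every regular well has

$$
E_x=N\epsilon+\hbar N(\theta+O(\kappa)),
$$

with an implied constant depending only on $p$ and $\epsilon$. By Appendix A, the same estimate holds for $E_-(u)$ when $|u-\epsilon|\le\hbar^{1/3}$.

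For bounded $\theta$, the integrand of $\mathcal R$ therefore has exponential rate

$$
\Sigma(\epsilon)+\hbar\big[\Sigma'(\theta-\zeta_0)-\max(\theta,0)^2+O(\kappa)\big].
$$

Near $\theta=\Sigma'/2$, this exceeds the rate of the total number of minima with $\theta\le\Sigma'/8$. Depths above $\epsilon+\hbar^{1/3}$ contribute at most $e^{N(C-\hbar^{-1/3})}$, with $C$ independent of $\hbar$. So almost all of $\mathcal R$ comes from the interval $I$ defined by $\theta\ge\Sigma'/8$ and $u\le\epsilon+\hbar^{1/3}$.

On $I$, both $E_-(u)$ and the energies $E_x$ of regular wells exceed $N\epsilon+c\hbar N$. The Gaussian tail bound gives

$$
\mathcal R\le C\int_I\mathcal N(u)f(E_-(u))^2du .
$$

For $u\in I$, with $\mathbb P_u$-probability at least $\frac12-o(1)$, the well is regular, satisfies Eq. (21), and has $E_x\le E_-(u)+o(1)$. For these wells $f(E_x)\ge cf(E_-(u))$. Insert Eq. (24) into Proposition 5. The negligible error can be dropped because $\log\mathcal R\ge N(\Sigma(\epsilon)-1)$. This proves Eq. (5). ∎

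*Proof of Corollary 3.* Use subscripts $\epsilon$ and $\beta$ for the two filters, and put $d_\epsilon=e^{\beta N\epsilon+\beta^2\hbar N/2}$. A Gaussian integral gives

$$
\mathcal R_\beta=\sqrt{\frac N{\pi\hbar}}\int d_\epsilon^{-2}\,\mathcal R_\epsilon\,d\epsilon .
$$

The mean number of minima below depth $u$ grows at rate $\Sigma(\min(u,u_{\rm th}))$ [4, Theorem 2.5]. By the assumption on $\beta$, this rate minus $2\beta u$ has a unique maximum, which lies below $u_{\rm th}$. For small $\hbar$, the integral is therefore dominated by a compact interval below the threshold. The tails are controlled by $\mathcal N(u)\le e^{N(C-u^2/4)}$. Some $\epsilon$ in this interval has $d_\epsilon^{-2}\mathcal R_\epsilon\ge cN^{-1/2}\mathcal R_\beta$.

The ratio $f_\epsilon/f_\beta$ is a Gaussian of height $d_\epsilon$. By Fourier transformation and Jensen's inequality, $d_\epsilon^{-2}K_\epsilon$ is at most the convolution of $K_\beta$ with a normal density of variance $\hbar/N$. Time shifts larger than one contribute negligibly, by the analogue of Eq. (13) for $e^{-\beta H}$. Now apply Theorem 1, which is locally uniform in $\epsilon$, at time $t+1$, and enlarge $\Lambda$. ∎

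## 4 The spectral form factor at fixed times

At fixed time we want to compare the whole well with a harmonic oscillator. A level-by-level comparison is too crude, since the trace involves exponentially large cancellations. We use analyticity in $g=\sqrt\hbar$ instead. This is the reason for the exceptional set of masses in Theorem 2.

### 4.1 Contribution of a single well

Fix regular $G$ and $U$, and set $u=\epsilon+g^2\theta$ with $\theta\in[0,1]$. All constants below are independent of $N,g,\theta,G,U$. Define

$$
h_g=\frac{H_x-N\epsilon}{\hbar},\qquad F_g(z)=\operatorname{Tr}\exp\Big(-\frac{g^2h_g^2}{2N}-zh_g\Big),
$$

so that $|F_g(it)|=|Z_x(t)|$. At $g=0$ we take $h_0=-\frac12\Delta+\frac12y\cdot(G-p\epsilon)y+N\theta$. Lemma 4 gives $h_g\ge0$ and

$$
|F_g(z)|\le\operatorname{Tr}e^{-h_g\operatorname{Re}z}\le(C/\operatorname{Re}z)^N,\qquad 0<\operatorname{Re}z\le1. \tag{25}
$$

Fix $z_0=b+i\tau$ with $b>0$ small. The oscillator product formula and rigidity give, for large $N$,

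$$
\frac1N\log|F_0(z_0)|\ge-Cb-\int\log|1-e^{-z_0\sqrt a}|\,\rho_\epsilon(da)-o(1)\ge\Phi(\tau)-\eta .
$$

Let $h_g^R$ be the Dirichlet restriction of $h_g$ to $|y|<R\sqrt N$, where $R$ is a large constant. For small $g$, we have $\chi=1$ on this ball. Transferred to $L^2(dy)$, the form of $h_g^R$ on real functions is

$$
\frac12\int\Big(\nabla\Big[\Big(1+\frac{g^2|y|^2}{4N}\Big)\phi\Big]\Big)^2+\int\Big[\frac N{g^2}(v-u)\Big(\frac{gy}{\sqrt N}\Big)+N\theta-\frac{g^2n(n-2)}{8N}\Big]\phi^2 .
$$

This extends holomorphically to small complex $g$. Since $h_0\ge cN$, it differs from the form of $h_0^R$ by at most $C_R|g|$ times that form.

With $X$ a standard normal variable, define

$$
Y(g)=\mathbb E_X\Big[\mathbf 1_{|X|\le R\sqrt N}\operatorname{Tr}e^{-(z_0+igX/\sqrt N)h_g^R}\Big].
$$

On a disc $|g|<g_0$ independent of $N$, the operator $(z_0+igX/\sqrt N)h_g^R$ has real part at least $bh_0^R/2$. By Eq. (11), $Y$ is holomorphic and bounded by $(C/b)^N$ on this disc.

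For small real $g\ge0$, we can make $|Y(g)-F_g(z_0)|\le e^{-DN}$ for any prescribed $D$ by choosing $R$ large. There are three errors:

- Truncating $X$ costs at most $2e^{-R^2N/2}(C/b)^N$.
- Levels above $cR^2N$ contribute at most $e^{-cbR^2N/2}(C/b)^N$.
- There are at most $(CR^2)^N$ lower levels. By Appendix A, the boundary moves each by at most $e^{-cR^2N}$.

Now apply Lemma 10 of Appendix C to $Y(g_0\,\cdot)$. If $\mu_1$ is large, then

$$
|F_g(z_0)|\ge e^{N(\Phi(\tau)-3\eta)} \tag{26}
$$

for all but a fraction $\eta/2$ of the masses $\mu=g^{-4}\in[\mu_1,2\mu_1]$.

To reach real time, use the half-disc $\{|z-i\tau|<1,\ \operatorname{Re}z>0\}$. Harmonic measure from $z_0$ has density at most $Cb$ on the arc and at most $C/b$ on the diameter. The logarithm of the bound (25) is integrable on the arc. Hence

$$
\log|F_g(z_0)|\le CbN+\frac{1-O(b)}2\log\Big(\frac Cb\int_{\tau-1}^{\tau+1}|Z_x(t)|^2dt\Big),
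$$

with $C$ independent of $b$. If $b$ was chosen small enough, Eq. (26) implies

$$
\int_{\tau-1}^{\tau+1}|Z_x(t)|^2dt\ge e^{N(2\Phi(\tau)-7\eta)}. \tag{27}
$$

### 4.2 Evaluation of the SFF

*Proof of Theorem 2.* Give $(\theta,G,U)$ the product of the uniform law and the unweighted Gaussian laws, conditioned on regularity. By Fubini's theorem, outside a fraction $\eta$ of the masses, Eq. (27) holds for at least half of these triples. Each carries Kac–Rice weight at least $e^{N(\Sigma(\epsilon)-o(1))}$. Proposition 5 gives the first bound in Eq. (7), after renaming $\eta$.

The bound on $\mathcal R$ uses only $E_-(u)\ge Nu$. It follows by splitting the depth integral at $\epsilon+\hbar^{1/3}$.

It remains to examine the sign of $\Phi$. The Fourier series of the logarithm gives

$$
\Phi(\tau)=\sum_{j\ge1}\frac1j\int\cos(j\tau\sqrt a)\,\rho_\epsilon(da).
$$

The density of $\sqrt a$ has square-root edges at $\omega_\pm=\sqrt{a_\pm}$ and is smooth between them. Endpoint asymptotics yield constants $c_\pm>0$ such that

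$$
\tau^{3/2}\Phi(\tau)=\sum_{j\ge1}\frac{c_-\cos(j\omega_-\tau+\frac{3\pi}4)+c_+\cos(j\omega_+\tau-\frac{3\pi}4)}{j^{5/2}}+O(\tau^{-1}).
$$

The sum is almost periodic with mean zero. It is not identically zero, because its lowest frequency $\omega_-$ occurs only once. It therefore exceeds a positive constant at arbitrarily large $\tau$. ∎

## 5 Concluding Remarks

At large mass and below the threshold, the number of metastable states does not determine the early connected SFF. Each well contributes its slope as well, and the few-quantum thresholds alone dominate the predicted ramp on every time scale $N^\gamma$ with $0<\gamma<1/7$. The mechanism is compatible with chaos at higher excitation energies within each well.

We have proved no matching upper bound, and we do not expect the exponent $1/7$ to be optimal. The one-quantum term $N^2/t^3$ would meet the ramp only at $t\sim N^{1/2}$, and our proof stops earlier because of the variance estimate in Lemma 7. The formula of Ref. [1] may hold at later polynomial times. Our results also do not cover small masses, or Gaussian filters centered between the threshold and the dynamical transition.

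In the path integral, we expect the contribution found here to come from saddle points on which both contours occupy the same well while each keeps its own time-translation symmetry. We have not derived this identification. Evaluating those saddle points could locate the true onset of the ramp.

## References

1. M. Winer, R. Barney, C. L. Baldwin, V. Galitski and B. Swingle, *Spectral form factor of a quantum spin glass*, arXiv:2203.12753.
2. J. S. Cotler et al., *Black holes and random matrices*, arXiv:1611.04650.
3. H. Gharibyan, M. Hanada, S. H. Shenker and M. Tezuka, *Onset of random matrix behavior in scrambling systems*, arXiv:1803.08050.
4. A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses*, arXiv:1003.1129.
5. R. Barney, M. Winer, C. L. Baldwin, B. Swingle and V. Galitski, *Spectral statistics of a minimal quantum glass model*, arXiv:2302.00703.
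6. M. Winer, S.-K. Jian and B. Swingle, Phys. Rev. Lett. **125**, 250602 (2020).
7. Y. Liao, A. Vikram and V. Galitski, Phys. Rev. Lett. **125**, 250601 (2020).
8. R. Brummelhuis, T. Paul and A. Uribe, *Spectral estimates around a critical level*, Duke Math. J. **78** (1995).
9. M. Ippoliti, *Provable random-matrix spectral ramp in a static, geometrically local Hamiltonian*, arXiv:2606.30635.
10. J.-M. Combes and P. D. Hislop, *Localization for some continuous, random Hamiltonians in d dimensions*, J. Funct. Anal. **124** (1994).
11. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton, 1982).
12. H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
13. E. Milman, *Spectral estimates, contractions and hypercontractivity*, arXiv:1508.00606.
14. A. Vikram, L. Shou and V. Galitski, *Proof of a universal speed limit on fast scrambling in quantum systems*, arXiv:2404.15403.
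15. L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, arXiv:1007.4652.
16. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
17. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

## A Accounting for tunneling

We need a version of Agmon's estimate [11] with explicit dependence on dimension.

**Lemma 9.** *Let $\mathcal H=-\frac12\Delta+\mathcal V$ have discrete spectrum on a weighted Riemannian manifold, with Dirichlet conditions on any boundary. Suppose an open set $\mathcal O$ contains $\{\mathcal V\le E+3d\}$, and $|\nabla\mathcal V|\le\ell$ on that sublevel set. Suppose $d$, $1/d$, $\ell$ and $E-\inf\mathcal V$ are at most powers of $N$. If the $j$-th eigenvalue is at most $E$, then restricting to $\mathcal O$ raises it by at most $N^C\sqrt j\,e^{-d^{3/2}/\ell}$, provided this quantity is less than one.*

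*Proof.* Put $\mathcal F=(\sqrt d/\ell)\min\{(\mathcal V-E-d)_+,d\}$, so that $|\nabla\mathcal F|^2\le d$. For a normalized eigenfunction $\psi$ with eigenvalue $\lambda\le E$, integration by parts gives

$$
\int\big(\mathcal V-\lambda-\tfrac12|\nabla\mathcal F|^2\big)e^{2\mathcal F}\psi^2\le0 .
$$

The mass of $\psi$ on $\{\mathcal V\ge E+2d\}$ is therefore at most

$$
\varepsilon=2d^{-1}(E-\inf\mathcal V)\,e^{-2d^{3/2}/\ell}.
$$

A unit vector $\psi$ in the span of the first $j$ eigenfunctions has mass at most $j\varepsilon$ there. Let $\chi_1$ decrease linearly in $\mathcal V$ from one at $E+2d$ to zero at $E+3d$. Then

$$
\begin{aligned}
\langle\chi_1\psi,(\mathcal H-\lambda_j)\chi_1\psi\rangle&=\langle\chi_1^2\psi,(\mathcal H-\lambda_j)\psi\rangle+\tfrac12\|\psi\nabla\chi_1\|^2\\
&\le(E-\inf\mathcal V)\sqrt{j\varepsilon}+\frac{\ell^2}{2d^2}\,j\varepsilon .
\end{aligned}
$$

Since $\|\chi_1\psi\|^2\ge1-j\varepsilon$, the min–max principle finishes the proof. ∎

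In Secs. 2 and 3 we apply this to $H/\hbar$, viewed on the sphere of radius $\sqrt{N/\hbar}$, and to $h$. There $d=cN/\hbar$, $\ell=C\sqrt{N/\hbar}$ and $j\le(C/\hbar^2)^N$, so the errors are negligible. In Sec. 4 the potential is comparable to $|y|^2$ and has gradient $O(|y|)$. There we take $d=cR^2N$ and $\ell=CR\sqrt N$.

## B The low-lying spectrum of a well

Here we prove Lemma 4. Put $\Omega=\sqrt A$.

**The ground state.** Taylor's theorem gives $\|\nabla^2\mathcal W-A\|\le Cr$ everywhere, and $\mathcal W$ and its gradient vanish at the origin. We also have $1-\kappa\le\tilde w\le1$. Comparison with the oscillator gives the estimates for $e_0$ and $\int|y|^2d\pi$.

Being positive, $\phi_0$ is also the ground state of the flat operator $-\frac12\Delta+\mathcal V$, where $\mathcal V=\mathcal W-e_0\tilde w$. Since $\|e_0\nabla^2\tilde w\|\le C\hbar$, the Hessian of $\mathcal V$ lies between $(1-\kappa)^2A$ and $(1+\kappa)^2A$. The argument of Brascamp and Lieb [12] then gives

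$$
(1-\kappa)\Omega\le-\nabla^2\log\phi_0\le(1+\kappa)\Omega. \tag{28}
$$

To see this, take $\Omega'=(1\mp\kappa)\Omega$ and write $\mathcal V=\frac12|\Omega'y|^2+\mathcal V_1$. By the Feynman–Kac formula, $\phi_0e^{y\cdot\Omega'y/2}$ is a limit of constant multiples of

$$
\mathbb E\exp\Big(-\int_0^s\mathcal V_1(e^{-s'\Omega'}y+X_{s'})\,ds'\Big),
$$

where $X$ is an Ornstein–Uhlenbeck process started at zero. This is log-concave in $y$ when $\mathcal V_1$ is convex, by Prékopa's theorem. It is log-convex when $\mathcal V_1$ is concave, by Hölder's inequality. This proves Eq. (28). The Bakry–Émery criterion and stability under the bounded factor $\tilde w$ [16] complete part (a).

**Counting levels.** Use the coordinates $z=(2\Omega)^{1/2}y$. The measure $\nu=\phi_0^2\,dy$ then has a potential whose Hessian lies between $1-\kappa$ and $1+\kappa$. Let $\mathcal D$ be the operator on $L^2(\nu)$ with form $\|\nabla_z\psi\|^2_\nu$.

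Milman's comparison theorem [13, Theorem 1.1] states that, under this lower Hessian bound, each eigenvalue of $\mathcal D$ is at least $1-\kappa$ times the corresponding eigenvalue for the standard Gaussian. The latter has integer spectrum, with $d_j=\binom{n+j}{j}$ eigenvalues up to $j$. The form of $L$ is $\int\nabla_z\psi\cdot\Omega\nabla_z\psi\,d\nu$, and $\pi\le\nu$. The min–max principle gives (b).

**Polynomials.** Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. We claim that, in $L^2(\nu)$,

$$
\|\nabla_zq\|^2\le j(1+\kappa)\|q\|^2\qquad(q\in\mathcal P_j). \tag{29}
$$

Bochner's identity and induction on $j$ give

$$
\|\mathcal Dq\|^2\le\|\nabla_z^2q\|^2+(1+\kappa)\|\nabla_zq\|^2\le j(1+\kappa)\|\nabla_zq\|^2 .
$$

Combining this with $\|\nabla_zq\|^2\le\|q\|\,\|\mathcal Dq\|$ proves the claim. Bochner's identity for $\tilde wL$ in the $y$ coordinates, together with Eqs. (28) and (29), now gives (c).

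For a regular minimum, at least $cN$ coordinates have $\sqrt{a_i}\le(1+\kappa)\omega$. Polynomials of degree at most $k$ in these coordinates have Rayleigh quotient for $L$ at most $k\omega(1+\kappa)^2/(1-\kappa)$. This gives (e).

**Overlap with polynomials.** In $L^2(\nu)$, let $P_j$ project onto $\mathcal P_j$, and let $\Pi_j$ project onto the first $d_j$ eigenvectors of $\mathcal D$. Their ranks agree, so

$$
\varepsilon_j:=\|P_j-\Pi_j\|=\|(1-\Pi_j)P_j\|.
$$

Clearly $\varepsilon_0=0$. For a unit vector $q\in\mathcal P_j$ orthogonal to $\mathcal P_{j-1}$,

$$
j(1+\kappa)\ge\langle q,\mathcal Dq\rangle\ge(1-\kappa)\big[j(1-\varepsilon_{j-1}^2)+\|(1-\Pi_j)q\|^2\big].
$$

Hence $\varepsilon_j\le\varepsilon_{j-1}+\sqrt{j\varepsilon_{j-1}^2+2j\kappa/(1-\kappa)}$. So $\varepsilon_k\to0$ as $\kappa\to0$, uniformly in $N$.

Let $\psi$ lie in the spectral subspace $L\le(k+\frac12)\omega$. Then $\langle\psi,\mathcal D\psi\rangle_\nu\le(k+\frac12)\|\psi\|_\nu^2$, and therefore

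$$
\|(1-\Pi_k)\psi\|_\nu^2\le\frac{k+1/2}{(k+1)(1-\kappa)}\|\psi\|_\nu^2 .
$$

For small $\kappa$, the relative distance from $\psi$ to $\mathcal P_k$ is thus bounded away from one. This remains true in $L^2(\pi)$, since $(1-\kappa)\nu\le\pi\le\nu$. The projection $q$ of $\psi$ onto $\mathcal P_k$ in $L^2(\pi)$ therefore satisfies $\|q\|\ge c\|\psi\|$.

Finally, require $\psi$ to be orthogonal to every monomial of degree at most $k$ other than the $y_S$. This imposes at most $CN^{k-1}$ conditions. If $q_S$ is the coefficient of $y_S$ in $q$, then $\|q\|^2=\sum_Sq_S\langle\psi,y_S\rangle$. Iterating Eq. (29) gives $\sum_S|q_S|^2\le\|\nabla^kq\|^2\le C\|q\|^2$. Cauchy–Schwarz proves (d). ∎

## C Continuation in the mass

**Lemma 10.** *Let $Y$ be holomorphic on the unit disc, with $Y(0)\ne0$ and $|Y|\le e^{CN}|Y(0)|$. For small $\varrho>0$,*

$$
\frac1\varrho\int_\varrho^{2\varrho}\log_+\Big|\frac{Y(0)}{Y(g)}\Big|\,dg\le\frac{C'N}{\log(1/\varrho)} .
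$$

*Proof.* By Jensen's formula, the zeros $\zeta$ satisfy $\sum_\zeta\log(1/|\zeta|)\le CN$. Factor $Y$ into its Blaschke product and a zero-free function. By Harnack's inequality, the zero-free factor contributes $O(N\varrho)$ to the left side.

A zero with $|\zeta|\ge\sqrt\varrho$ contributes $O(\sqrt\varrho\,(1-|\zeta|))$, as one sees by differentiating the logarithm of its Blaschke factor. Together these zeros contribute $O(N\sqrt\varrho)$.

There are at most $2CN/\log(1/\varrho)$ other zeros. Each contributes $O(1)$, because the average of $\log_+(1/|1-g/\zeta|)$ over $[\varrho,2\varrho]$ is bounded uniformly in $\zeta$ and $\varrho$. ∎
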